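\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title[Dividends and reinsurance under catastrophe risk]
{Dividends and reinsurance under catastrophe risk: a disproof of the
Liang--He--Wu formula and a short repair for upward jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dividend and proportional reinsurance problem for a jump
diffusion posed by Liang, He and Wu. Their main theorem gives the optimal
return function and an optimal strategy in closed form. We show that it
is false whenever its hypotheses hold and its constants are defined: as
the initial reserve tends to zero, both the proposed function and the
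return of the proposed strategy become a vanishing fraction of the
optimum. We then give a short proof of a corrected theorem for upward
jumps of finite intensity with positive drift between jumps. The optimal
return function is the limit of an explicit monotone recursion, and a
dividend barrier with a Lipschitz retention ratio is optimal. An example
shows that a barrier need not be optimal if downward jumps are allowed.

\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60G51, 60H30.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns an insurer whose reserve follows a jump diffusion.
The insurer chooses what fraction of its business to retain and when to
pay dividends. Its aim is to maximize the expected discounted dividends
paid up to bankruptcy.

Without jumps, the problem was solved by H{\o}jgaard and Taksar
\cite{HT}. Their optimal return function is first a power, then a sum of
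two exponentials, and finally linear. With upward jumps and no
reinsurance, it is the dual model treated by Avanzi and Gerber \cite{AG}
and by Bayraktar, Kyprianou and Yamazaki \cite{BKY}. For downward jumps,
Azcue and Muler \cite{AM05,AM10} used viscosity solutions to treat
reinsurance and investment, and showed that a dividend barrier need not
be optimal. Liang, He and Wu \cite[Theorem 4.2]{LHW} state that the
three-piece form of \cite{HT} persists when jumps are added to the
diffusion.

That statement has no proof, simple or otherwise, because it is false.
The argument in \cite{LHW} fails in two places. The first-order condition
(3.6) there omits the derivative of the jump integral with respect to the
retention ratio. Also, equations (3.10) and (3.12) there insert a single
piece of the candidate function into the jump integral, although a jump
can leave the interval on which that piece is used. We prove the
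following instead.

\begin{itemize}
\item The proposed return function is wrong, and the proposed strategy is
not optimal, for every choice of parameters for which the statement
applies and its constants are defined (Theorem \ref{false}).
\item If the jumps are upward with finite intensity and the drift between
jumps is positive, the qualitative conclusions survive (Theorem
\ref{main}). The optimal return function is concave and $C^2$ on
$(0,\infty)$. As its reserve grows, the insurer first reinsures, then
retains all risk, and then pays dividends. This covers every upward jump
measure allowed in \cite{LHW}; all the numerical examples there have
upward jumps. A recursion replaces the closed formula.
\item With jumps of both signs, the standing assumptions of \cite{LHW} on
the jumps do not imply that a barrier is optimal (Example \ref{band}). We
do not solve the problem in that case.
\end{itemize}

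The proof of the corrected theorem is short because the equation can be
solved downward from the barrier, and in that direction it is monotone.
We put the barrier at the origin, iterate, and translate the limit so
that it vanishes at zero. There are no matching equations to solve, and
we need no dynamic programming principle, viscosity solutions or scale
functions.

Several ingredients are borrowed. In the dual model, the optimal return
at the barrier is the mean drift divided by the discount rate, and the
return function is a translate of one fixed function \cite{AG,BKY}.
Solving a Hamilton--Jacobi--Bellman (HJB) equation for its highest
derivative and iterating is a familiar method in risk theory; see
Schmidli \cite{Sch}, Hipp and Vogt \cite{HV}, and \cite{AM10}. The
disproof uses the constant-proportion strategies of Merton's problem with
jumps, for which see {\O}ksendal and Sulem \cite{OS}.

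Section 2 sets out the model and the statement of \cite{LHW}. Section 3
solves the HJB equation for upward jumps. Section 4 contains the
verification theorem, the corrected theorem and the disproof. Section 5
gives examples, and Section 6 concludes.

\section{Mathematical model with proportional reinsurance and jumps}

Fix $\mu,\sigma,c,k>0$ and a finite measure $\nu$ on $\R\setminus\{0\}$
with $\int|z|\,\nu(dz)<\infty$. On a filtered probability space
satisfying the usual conditions, let $W$ be a Brownian motion and $N$ an
independent Poisson random measure with intensity $dt\,\nu(dz)$. Put
$\widetilde N=N-dt\,\nu(dz)$ and
\[
X_t=\mu t+\sigma W_t+k\int_0^t\!\!\int z\,\widetilde N(ds,dz),
\qquad m=\mu-k\int z\,\nu(dz).
\]
Thus $m$ is the drift between jumps. All jumps are compensated, as in the
generator and all the computations of \cite{LHW}.\footnote{The
description of the model in \cite{LHW} mentions an unspecified cutoff in
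the compensator. A finite cutoff does not rescue the statement, since
Example \ref{hyp} includes measures supported below any given cutoff.}

A strategy $\pi=(a,L)$ consists of a predictable retention ratio
$a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend
process $L$ with $L_{0-}=0$. The reserve and the bankruptcy time are
\[
R_t=x+\int_0^t a_s\,dX_s-L_t,\qquad \tau=\inf\{t\ge0:R_t\le0\},
\]
with $R_{0-}=x$. We call $\pi$ admissible if no payment exceeds the
available reserve, that is, $R_t\ge0$ whenever $\Delta L_t>0$. The return
and the optimal return function are
\begin{equation}\label{problem}
J(x,\pi)=\E\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad
V(x)=\sup_{\pi\text{ admissible}}J(x,\pi).
\end{equation}
In \cite{LHW} both are multiplied by $\beta e^{-cs}$, where $\beta>0$
accounts for transaction costs and $s$ is the initial time. We omit this
constant factor. For a function $w$ and $a\in[0,1]$, write
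\begin{align*}
\A^aw(x)={}&\tfrac12\sigma^2a^2w''(x)+maw'(x)-cw(x)\\
&+\int\{w(x+akz)-w(x)\}\,\nu(dz).
\end{align*}

We now recall the statement of \cite{LHW}. Its standing assumptions are
\begin{equation}\label{H}
0<\nu(\R)<\infty,\qquad 0<k\int z\,\nu(dz)\le\mu/2 .
\end{equation}
For $0<p<1$, and $\theta\ge0$ such that $1+\theta kz\ge0$ for
$\nu$-almost every $z$, set
\begin{equation}\label{Phi}
\begin{split}
\Phi(\theta,p)={}&\mu\theta p-\tfrac12\sigma^2\theta^2p(1-p)\\
&+\int\{(1+\theta kz)^p-1-p\theta kz\}\,\nu(dz).
\end{split}
\end{equation}
The exponent $\gamma\in(0,1)$ and the level $x_0$ are defined by
\cite[(3.10)]{LHW}, which reads
\begin{equation}\label{gamma}
\Phi(1/x_0,\gamma)=c,\qquad x_0=(1-\gamma)\sigma^2/\mu .
\end{equation}
This equation is meaningful only if $kz\ge-x_0$ for $\nu$-almost every
$z$, and we regard that condition as part of \eqref{gamma}. The numbers
$d_-<0<d_+$ are the zeros of
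\[
l(d)=\tfrac12\sigma^2d^2+\mu d-c+\int\{e^{kdz}-1-kdz\}\,\nu(dz),
\]
and they are assumed to satisfy
\begin{equation}\label{relat}
x_0/\gamma<1/d_++1/d_- .
\end{equation}
Under these hypotheses, \cite[Theorem 4.2]{LHW} asserts that
\begin{equation}\label{psi}
V(x)=\psi(x):=
\begin{cases}
C_1x^\gamma,&0\le x\le x_0,\\
C_3e^{d_-x}+C_4e^{d_+x},&x_0\le x\le x^*,\\
\psi(x^*)+x-x^*,&x> x^*,
\end{cases}
\end{equation}
for certain explicit constants $C_1,C_3,C_4$ and $x^*>x_0$. It also
asserts the optimality of the strategy $\pi^0$ that retains
$\min(R_{t-}/x_0,1)$ and pays out all reserve above $x^*$.

\section{The solution of the HJB equation for upward jumps}

In this section we assume that
\begin{equation}\label{U}
\nu((-\infty,0))=0\qquad\text{and}\qquad m>0 .
\end{equation}
The second condition is weaker than \eqref{H}, which gives $m\ge\mu/2$.
Define a measure on $[0,\infty)$, of total mass $\mu$, by
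\[
\rho(dy)=m\,\delta_0(dy)+\nu(\{z:kz>y\})\,dy .
\]
Since $u(x+akz)-u(x)=a\int_0^{kz}u'(x+ay)\,dy$, Fubini's theorem gives
\begin{equation}\label{B}
\begin{gathered}
\A^au(x)=\tfrac12\sigma^2a^2u''(x)+B_u(x,a),\\
B_u(x,a):=a\int u'(x+ay)\,\rho(dy)-cu(x).
\end{gathered}
\end{equation}
Let $u_0(x)=\mu/c+x$ on $\R$. For $n\ge1$, let $u_n=u_0$ on $[0,\infty)$,
and define $u_n$ on $(-\infty,0]$ by integrating twice:
\begin{equation}\label{rec}
-u_n''(x)=\max_{1/n\le a\le1}\frac{2B_{u_{n-1}}(x,a)}{\sigma^2a^2},
\qquad u_n(0)=\frac\mu c,\quad u_n'(0)=1 .
\end{equation}
The maximum is continuous in $x$. It vanishes at $x=0$, because
$B_{u_{n-1}}(0,a)=\mu(a-1)$. Hence $u_n\in C^2(\R)$.

\begin{theorem}\label{hjb}
Assume \eqref{U}. Each $u_n$ has a unique zero $-b_n$, and $b_n$
decreases to some $b>0$. The limit
\[
v(x)=\lim_{n\to\infty}u_n(x-b),\qquad x\ge0,
\]
exists, is concave, and belongs to $C[0,\infty)\cap C^2(0,\infty)$. It
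satisfies $v(0)=0$, $v'\ge1$, and $v(x)=\mu/c+x-b$ for $x\ge b$.
Moreover,
\begin{equation}\label{HJB}
\max_{0\le a\le1}\A^av=0\ \text{ on }(0,b],\qquad
\max_{0\le a\le1}\A^av\le0\ \text{ on }[b,\infty).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Monotonicity.} For $x\le0$ we have $B_{u_0}(x,1)=-cx\ge0$, so
$-u_1''\ge0=-u_0''$. Suppose that $-u_n''\ge-u_{n-1}''$. Integrating
leftward from $0$ gives $u_n'\ge u_{n-1}'$ and $u_n\le u_{n-1}$. Then
$B_{u_n}\ge B_{u_{n-1}}$ by \eqref{B}, and so $-u_{n+1}''\ge-u_n''$.

Thus $-u_n''$, $u_n'$ and $B_{u_n}$ increase with $n$, while $u_n$
decreases. In particular $u_n$ is concave and $u_n'\ge1$. It has a unique
zero $-b_n<0$, and $b_n$ decreases to a limit $b\ge0$.

\emph{A uniform bound.} Put $\kappa=\mu^2/(2c\sigma^2)$. By concavity,
\[
B_{u_{n-1}}(x,a)\le B_{u_n}(x,a)\le\mu a u_n'(x)-cu_n(x).
\]
Insert this in \eqref{rec} and maximize the resulting quadratic in $1/a$.
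This gives $-u_n''\le\kappa(u_n')^2/u_n$ on $(-b_n,0]$. So
$u_n^\kappa u_n'$ is nondecreasing there, and
\begin{equation}\label{slope}
1\le u_n'\le(\mu/c)^\kappa u_n^{-\kappa}\qquad\text{on }(-b_n,0].
\end{equation}
Integrating from $-b_n$, with $C=(1+\kappa)(\mu/c)^\kappa$, we get
\begin{equation}\label{size}
x+b_n\le u_n(x)\le\{C(x+b_n)\}^{1/(1+\kappa)},\qquad -b_n\le x\le0 .
\end{equation}
Taking $x=0$ shows that $b>0$.

\emph{The limit.} By \eqref{size}, $u=\lim u_n$ is positive on
$(-b,\infty)$, and $u(x)\to0=u(-b)$ as $x\downarrow-b$. By \eqref{slope},
$\lim u_n'$ is finite on $(-b,\infty)$. Put $F=\lim(-u_n'')$. Monotone
convergence shows that $u$ is $C^1$ on $(-b,\infty)$, that
$u'(x)=1+\int_x^0F(y)\,dy$ for $-b<x\le0$, and that $B_{u_n}\uparrow
B_u$. Exchanging the suprema over $n$ and $a$ in \eqref{rec} gives
\begin{equation}\label{F}
F(x)=\sup_{0<a\le1}\frac{2B_u(x,a)}{\sigma^2a^2},\qquad -b<x\le0 .
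\end{equation}
Here $B_u$ is continuous, $B_u(x,1)\ge0$, and $B_u(x,a)<0$ whenever
$a<cu(x)/(\mu u'(x))$. Locally in $x$, the supremum is therefore a
maximum over a fixed compact subinterval of $(0,1]$. So $F$ is
continuous. Since $F(0)=0$, we have $u\in C^2(-b,\infty)$.

Now $v(x)=u(x-b)$. The first part of \eqref{HJB} follows from \eqref{B},
\eqref{F} and $\A^0v=-cv<0$. For $x\ge b$ we have
$\A^av(x)=\mu a-cv(x)\le0$.
\end{proof}

Next we identify the feedback control function.

\begin{lemma}\label{feedback}
Assume \eqref{U}. There are $x_1\in(0,b)$ and a Lipschitz function
$a^*:\R\to[0,1]$ such that $\A^{a^*(x)}v(x)=0$ for $0<x\le b$. This
function is $0$ on $(-\infty,0]$, strictly increasing on $[0,x_1]$, and
$1$ on $[x_1,\infty)$.
\end{lemma}

\begin{proof}
Since $v$ is increasing and concave, $B_v(x,a)$ decreases in $x$. By
\eqref{F}, $|v''|$ is therefore nonincreasing. For $x,a>0$, put
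$D(x,a)=a^3\partial_a\{a^{-2}B_v(x,a)\}$. Writing $h=akz$, we have
\begin{align*}
D&=2cv(x)-mav'(x)-\int\{2[v(x+h)-v(x)]-hv'(x+h)\}\,\nu(dz),\\
D_a&=-mv'(x)-\int kz\{v'(x+h)-hv''(x+h)\}\,\nu(dz),\\
D_x&=2cv'(x)-mav''(x)\\
&\qquad+\int\{2[v'(x)-v'(x+h)]+hv''(x+h)\}\,\nu(dz).
\end{align*}
Differentiation under the integral is valid, and $D$ is $C^1$, because
$\int z\,\nu(dz)<\infty$ and $v''=0$ on $[b,\infty)$. As $|v''|$ is
nonincreasing, the last integrand lies between $0$ and $2h|v''(x)|$.
Hence
\[
D_a\le-mv'(x)<0,\qquad 0<D_x\le2cv'(x)+2\mu a|v''(x)| .
\]

Since $D(x,0+)=2cv(x)>0$, the function $D(x,\cdot)$ has a unique zero
$\alpha(x)$, and $\alpha(x)\le2cv(x)/m$. In particular $\alpha(0+)=0$. By
the implicit function theorem, $\alpha$ is $C^1$ and
$\alpha'=-D_x/D_a>0$. Also $D(b,a)=\mu(2-a)$, so $\alpha(b)=2$. Thus
$\alpha(x_1)=1$ for exactly one $x_1\in(0,b)$.

Set $a^*=\min(\alpha,1)$ on $(0,\infty)$ and $a^*=0$ elsewhere. By the
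sign of $D$, the number $a^*(x)$ maximizes $a^{-2}B_v(x,a)$ over $(0,1]$.
So $\A^{a^*(x)}v(x)=0$ for $0<x\le b$. On $(0,x_1]$ this gives
$\frac12\sigma^2\alpha^2|v''|=B_v(x,\alpha)\le\mu\alpha v'$. Therefore
$\alpha'\le(2c+4\mu^2/\sigma^2)/m$ there, and $a^*$ is Lipschitz.
\end{proof}

\section{The solution of the control problem for upward jumps, and the
failure of the closed formula}

We begin with the usual verification inequality. It holds for jumps of
either sign.

\begin{theorem}\label{verify}
Let $w=0$ on $(-\infty,0)$. On $[0,\infty)$, let $w$ be nonnegative and
$C^2$, with $w'$ and $w''$ bounded and $w'\ge1$. Then, for $x>0$ and
every admissible $\pi$,
\[
J(x,\pi)\le w(x)+\E\int_0^\tau e^{-ct}\A^{a_t}w(R_t)\,dt .
\]
\end{theorem}

\begin{proof}
Let $L^{\rm c}$ be the continuous part of $L$, and put
\[
\Lambda_t=\int_0^tw'(R_s)\,dL^{\rm c}_s
+\sum_{0\le s\le t}\{w(R_s+\Delta L_s)-w(R_s)\}.
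\]
Admissibility and $w'\ge1$ give $d\Lambda\ge dL$ on $[0,\tau]$. The
reserve can enter $(-\infty,0)$ during $[0,\tau]$ only by a jump at
$\tau$, so It\^o's formula applies. For a bounded stopping time
$S\le\tau$ it yields
\begin{equation}\label{ito}
\begin{split}
&\E\big[e^{-cS}w(R_S)\big]+\E\int_{[0,S]}e^{-ct}\,d\Lambda_t\\
&\qquad=w(x)+\E\int_0^Se^{-ct}\A^{a_t}w(R_t)\,dt .
\end{split}
\end{equation}
The stochastic integrals have mean zero, since the Brownian integrand is
bounded and the jump integrand is at most $w(0)+k|z|\sup w'$ in absolute
value. Take $S=n\wedge\tau$ and discard the first term. As $\A^aw$ is
bounded above, we may let $n\to\infty$ by monotone convergence.
\end{proof}

The corrected form of \cite[Theorem 4.2]{LHW} is as follows. It needs
neither \eqref{relat} nor exponential moments of $\nu$.

\begin{theorem}\label{main}
Let $\nu$ be a finite measure on $(0,\infty)$ with
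$k\int z\,\nu(dz)<\mu$. Take $v$ and $b$ from Theorem \ref{hjb}, and
$a^*$ from Lemma \ref{feedback}. Then $V=v$. For each $x>0$, the
reflected equation
\begin{equation}\label{sde}
\begin{gathered}
R_t=x+\int_0^ta^*(R_{s-})\,dX_s-L_t,\\
R_t\le b,\qquad\int_{[0,\infty)}\mathbf 1_{\{R_t<b\}}\,dL_t=0
\end{gathered}
\end{equation}
has a unique solution, and $\pi^*=(a^*(R_{t-}),L_t)$ is optimal.
\end{theorem}

\begin{proof}
Clearly $V(0)=0$, so let $x>0$. Apply Theorem \ref{verify} with
$w(y)=v(y+\varepsilon)$ for $y\ge0$. By \eqref{HJB},
$V(x)\le v(x+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives
$V\le v$.

Put $Z=R+L$. By Skorokhod's reflection lemma, the second line of
\eqref{sde} is equivalent to $L_t=\sup_{s\le t}(Z_s-b)^+$. So \eqref{sde}
becomes
\[
Z_t=x+\int_0^tG(Z)_{s-}\,dX_s,\qquad
G(Z)_t=a^*\Big(Z_t-\sup_{s\le t}(Z_s-b)^+\Big).
\]
Such an equation, driven by a semimartingale, has a unique solution if
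$G$ is a nonanticipating map of c\`adl\`ag paths and
$|G(Z)_t-G(Z')_t|\le\mathrm{const}\cdot\sup_{s\le t}|Z_s-Z'_s|$
\cite[Chapter V, Theorem 7]{Pro}. This holds because $a^*$ is Lipschitz.
Each lump payment leaves the reserve at $b$, so $\pi^*$ is admissible.

Let $0<\varepsilon<\min(x,b)$ and $T=\inf\{t:R_t\le\varepsilon\}$. After
time $0$ the reserve has no downward jumps. It therefore stays in
$[\varepsilon,b]$ up to $T$, and $R_T=\varepsilon$ if $T<\infty$. So
\eqref{ito} applies to $v$ with $S=n\wedge T$. The integral on its right
side vanishes by Lemma \ref{feedback}, and $\Lambda=L$ because $v'=1$ on
$[b,\infty)$. Hence
\[
v(x)\le v(\varepsilon)+e^{-cn}v(b)+J(x,\pi^*).
\]
Letting $n\to\infty$ and $\varepsilon\downarrow0$ gives
$v(x)\le J(x,\pi^*)\le V(x)$.
\end{proof}

We now disprove the original statement. The argument does not use Section
3, and it allows jumps of both signs.

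\begin{theorem}\label{false}
Assume \eqref{H}, and let $\gamma\in(0,1)$ satisfy \eqref{gamma}. There
are $p\in(0,\gamma)$ and $c_0>0$ such that $V(x)\ge c_0x^p$ for
$0<x<x_0$. If also $d_\pm$ exist and \eqref{relat} holds, so that $\psi$
and $\pi^0$ are defined, then
\[
\lim_{x\downarrow0}\frac{\psi(x)}{V(x)}=0,\qquad
\lim_{x\downarrow0}\frac{J(x,\pi^0)}{V(x)}=0 .
\]
\end{theorem}

\begin{proof}
\emph{A smaller exponent.} Put $\theta_0=1/x_0$. Write
$\Phi(\theta,\gamma)=Q(\theta)+I(\theta)$, where $I$ is the integral in
\eqref{Phi}. The quadratic $Q$ vanishes at $0$ and has its maximum at
$\theta_0$. The function $I$ is concave on $[0,\theta_0]$, with $I(0)=0$.
Since $\nu\ne0$, strict concavity of $y^\gamma$ gives $I(\theta_0)<0$.
So for $\theta=(1-\delta)\theta_0$, with $\delta>0$ small,
\[
\Phi(\theta,\gamma)\ge c+\delta|I(\theta_0)|-\delta^2Q(\theta_0)>c .
\]
Fix such a $\theta$. As $1+\theta kz\ge\delta$, the function
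$\Phi(\theta,\cdot)$ is continuous and tends to $0$ at $0$. Choose
$p\in(0,\gamma)$ with $\Phi(\theta,p)=c$.

\emph{A better strategy.} Let $0<x<x_0$. The solution of
$dY_t=\theta Y_{t-}\,dX_t$ with $Y_0=x$ is
\[
Y_t=x\exp\{(\theta m-\tfrac12\theta^2\sigma^2)t+\theta\sigma W_t\}
\prod_{s\le t}(1+\theta\Delta X_s).
\]
Thus $\E Y_t^p=x^pe^{t\Phi(\theta,p)}$, and $e^{-ct}Y_t^p$ is a
martingale by independence of increments. Let
$T=\inf\{t:Y_t\ge1/\theta\}$. Stop the martingale at $n\wedge T$ and let
$n\to\infty$. Since $Y$ is bounded before $T$, we obtain
\begin{equation}\label{stop}
\E[e^{-cT}Y_T^p;\,T<\infty]=x^p .
\end{equation}
Use the retention ratio $\theta Y_{t-}\le1$ up to $T$ and $0$ afterwards,
and pay the single dividend $Y_T/2$ at $T$. This strategy is admissible
and never causes bankruptcy. As $Y_T\ge\theta^{p-1}Y_T^p$, it gives
\[
V(x)\ge\tfrac12\theta^{p-1}x^p .
\]
Since $\psi(x)=C_1x^\gamma$ near $0$, the first limit follows.

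\emph{The return of $\pi^0$.} Define $Y$ and $T$ as above, now with
$\theta_0$ in place of $\theta$. Under $\pi^0$, the reserve equals $Y$
before $T$. Fix $q\in(p,\gamma)$. By \eqref{gamma},
$\E Y_t^\gamma=x^\gamma e^{ct}$. Jensen's inequality and the argument for
\eqref{stop} give
\[
\E Y_t^q\le x^qe^{ctq/\gamma},\qquad \E e^{-cT}\le(x/x_0)^\gamma .
\]
The retention ratio is at most $(Y_{t-}/x_0)^q$ up to $T$, and at most
$1$ afterwards. For $w(y)=y^+$ we have $\A^aw\le Ma$ on $(0,\infty)$,
where $M=m+k\int z^+\,\nu(dz)$. Theorem \ref{verify} therefore yields
\[
J(x,\pi^0)\le x+\frac Mc\left\{\frac{(x/x_0)^q}{1-q/\gamma}
+(x/x_0)^\gamma\right\}=o(x^p).\qedhere
\]
\end{proof}

\section{Examples}

The first example shows that Theorem \ref{false} is not vacuous. The
second recovers the known solution without jumps. The third shows that
the sign restriction in Theorem \ref{main} cannot simply be removed.

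\begin{example}\label{hyp}
Let $\nu$ be a measure on $(0,\infty)$ satisfying \eqref{H}. Suppose that
it has bounded support, or that $\nu(dz)=e^{-z}dz$. We check the
remaining hypotheses of \cite[Theorem 4.2]{LHW}. With
$x_0=(1-\gamma)\sigma^2/\mu$,
\[
\Phi(1/x_0,\gamma)=\frac\gamma{x_0}\Big(m-\frac\mu2\Big)
+\int\{(1+kz/x_0)^\gamma-1\}\,\nu(dz).
\]
This is continuous in $\gamma$. It tends to $0$ as $\gamma\downarrow0$
and to $\infty$ as $\gamma\uparrow1$, so \eqref{gamma} has a solution.
The integral in \eqref{Phi} is negative, so $c<\mu\gamma/(2x_0)$.

The convex function $l$ is negative at $0$ and tends to $\infty$ at both
ends of the interval on which it is finite. So $d_\pm$ exist. They
satisfy $c/d^2-\mu/d=g(d)$, where
\[
g(d)=\frac{\sigma^2}2+\int(kz)^2\int_0^1(1-t)e^{tkzd}\,dt\,\nu(dz)
\]
is strictly increasing. Subtract the two equations and divide by
$1/d_+-1/d_->0$. This gives
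\[
1/d_++1/d_->\mu/c>x_0/\gamma,
\]
which is \eqref{relat}. In particular, the statement of \cite{LHW} fails
for the values $\nu(dz)=e^{-z}dz$, $\mu=2$, $\sigma^2=5$, $c=0.05$,
$k=0.5$ used in its own numerical section.
\end{example}

\begin{example}
Let $\nu=0$. On $(0,x_1)$ the maximum in \eqref{F} is interior, so
$-v''=\kappa(v')^2/v$. Hence $v$ is a multiple of $x^{\gamma}$ there,
with $\gamma=1/(1+\kappa)$, and
\[
a^*(x)=\frac{2cv(x)}{\mu v'(x)}=\frac{\mu x}{(1-\gamma)\sigma^2}.
\]
On $[x_1,b]$ we have $\frac12\sigma^2v''+\mu v'=cv$, so $v$ is a linear
combination of two exponentials. Thus Theorem \ref{main} recovers the
solution of \cite{HT}.
\end{example}

\begin{example}\label{band}
Call an admissible strategy a \emph{barrier strategy at level} $r\ge0$
if, up to bankruptcy, $R_t\le r$ and $L$ increases only when $R_t=r$. The
retention ratio is arbitrary. Take
\[
k=c=1,\qquad \nu=\delta_{-1}+2\delta_1,\qquad\mu=3+2\varepsilon,
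\]
with $0<\varepsilon\le1/2$ and $0<\sigma\le1$. Then \eqref{H} holds. We
show that, for suitable $\varepsilon$ and $\sigma$, there is no level $r$
at which barrier strategies are optimal from both $x=1/4$ and $x=2$. For
this phenomenon in the Cram\'er--Lundberg model, see \cite{AM05,AM10}.

Put $K=2+\varepsilon$. Let $w(y)=y+K$ for $y\ge0$, and $w(y)=0$ for
$y<0$. For $y>0$,
\[
\A^aw(y)=\begin{cases}\mu a-y-K,&a\le y,\\ 2K(a-1)-2y,&a>y.\end{cases}
\]
So $\A^aw(y)\le\varepsilon$ for all $y>0$, and $\A^aw(y)\le-2y$ for
$y\le1/2$.

Let $\pi$ be a barrier strategy at level $r$. If $r\le1/2$, Theorem
\ref{verify} gives
\begin{equation}\label{low}
J(2,\pi)\le w(2).
\end{equation}
If $r>1/2$ and $x=1/4$, nothing is paid before the reserve leaves
$(1/8,3/8)$. The drift and the variance rate of $\int a\,dX$ are at most
$4$. By Doob's inequality, there is an absolute constant $t_0>0$ such
that the reserve stays in that interval up to $t_0$ with probability at
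least $1/2$. Theorem \ref{verify} gives
$J(1/4,\pi)\le w(1/4)+\varepsilon-(1-e^{-t_0})/8$. Fix
$\varepsilon=(1-e^{-t_0})/16$. Then
\begin{equation}\label{high}
J(1/4,\pi)\le w(1/4)-\varepsilon .
\end{equation}

Now let $(x,j)$ be $(1/4,0)$ or $(2,1)$. Pay the reserve down to
$j+\varepsilon/4$ at time $0$. Then take $a=1$, and pay out the drift $m$
and every upward jump as they arrive. The mean dividend rate is $m+2=2K$.
The reserve is $j+\varepsilon/4+\sigma W_t-N^-_t$, where $N^-$ is a
Poisson process of rate $1$. As $\sigma\downarrow0$, the bankruptcy time
converges almost surely to the $(j+1)$th jump time of $N^-$. So the
return tends to
\[
x-j-\frac\varepsilon4+2K(1-2^{-j-1})=
\begin{cases}w(1/4)-\varepsilon/4,&j=0,\\ w(2)+\varepsilon/4,&j=1.\end{cases}
\]
For small $\sigma$, therefore, $V(2)>w(2)$ and
$V(1/4)>w(1/4)-\varepsilon$. Together with \eqref{low} and \eqref{high},
this proves the assertion.

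Here $\sigma^2/\mu<1$, so \eqref{gamma} is not meaningful. The example
does not decide whether a barrier is optimal when downward jumps are
present but small enough for \eqref{gamma} to hold.
\end{example}

\section{Conclusion}

The closed formula of \cite{LHW} has the wrong order of magnitude at
small reserves, and the strategy proposed there is not optimal. For
upward jumps of finite intensity with positive drift between jumps, the
recursion \eqref{rec} gives the optimal return function and the dividend
level, and Lemma \ref{feedback} gives an optimal retention ratio. With
jumps of both signs a barrier can fail to be optimal, and we have not
determined the optimal strategy in that case.

\end{document}
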